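# Estimating the Latent Variance in Binary Time Series: Minimax Thresholds under Weak Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary logistic time series with a stationary latent Gaussian process, the marginal likelihood estimate of the latent variance $\tau$ is often zero. We determine how far the use of serial dependence can improve the estimation of $\tau$. Take the model with an intercept $\beta$ only, with $\beta$ and $\tau>0$ in compact ranges, and with latent autocorrelations that are summable and below a small constant. The minimax absolute error for $\tau$ is then of order $\min\{1,\,n^{-1/2}(b\rho^2+\rho^{\kappa})^{-1}\}$. Here $b$ is a lower bound on $|\beta|$ and $\rho$ is a lower bound on the largest of the first few absolute autocorrelations. The exponent is $\kappa=\min(q+3,8)$ for moving averages of order $q$, and $\kappa=8$ when the order is unrestricted. Thus dependence is detected once $\rho\gg n^{-1/2}$, but uniformly consistent estimation of $\tau$ can require $\rho\gg n^{-1/16}$. The lower bound comes from explicit pairs of moving averages, with any two prescribed positive variances, whose binary series are almost identical in law. These pairs also give lower bounds for arbitrary regressors with small effects. A single estimator based on third and fourth moments attains the rate without knowledge of $b$, $\rho$ or $q$.

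## 1 Introduction

This paper concerns the limits of inference about the variance of the latent process in a parameter driven model for binary time series. For Poisson and negative binomial responses, the regression slopes can be estimated consistently without that variance (Davis, Dunsmuir and Wang, 2000; Davis and Wu, 2009). For binomial responses, ignoring it leads to inconsistency (Wu and Cui, 2014; Dunsmuir and He, 2016b). Dunsmuir and He (2016a) therefore proposed two score tests, the first for a latent process and the second for serial dependence in it. Between the two, the variance is estimated by marginal likelihood. They report that for binary data this estimate can be zero almost half of the time. In their boat race example the first test is significant at the 1% level, but the estimate is zero and the second test cannot be formed.

For the practitioner, the question is whether a better estimator would remove the difficulty. Marginal likelihood discards the serial dependence. Once dependence is evident in the data, one might expect the full likelihood to recover the variance. We show that this can fail over a wide range of dependence, and for the model with an intercept only we find that range exactly.

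Let $x_t$ be observed regressors, and let $\alpha_t$ be a centred stationary Gaussian process with variance $\tau$ and autocorrelation function $R$. Given this process, $Y_1,\dots,Y_n\in\{0,1\}$ are independent with
$$
P(Y_t=1\mid\alpha)=\frac{e^{W_t}}{1+e^{W_t}},\qquad W_t=x_t^{\mathrm T}\beta+\alpha_t. \tag{1}
$$
Suppose that $x_t\equiv1$, that the parameters lie in compact ranges with $\tau>0$, and that the autocorrelations are small and summable. Let $\rho$ bound from below the largest of the first few absolute autocorrelations. We prove that $\tau$ can be estimated uniformly consistently if and only if $\rho$ is of larger order than the threshold in Table 1.

*Table 1. Autocorrelation needed to estimate $\tau$ (Theorem 3).*

| Intercept | Latent process | Threshold for $\rho$ |
|---|---|---|
| bounded away from zero | any order | $n^{-1/4}$ |
| may be zero | MA(1) | $n^{-1/8}$ |
| may be zero | MA(2) | $n^{-1/10}$ |
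| may be zero | MA(3) | $n^{-1/12}$ |
| may be zero | MA(4) | $n^{-1/14}$ |
| may be zero | MA($q$) with $q\ge5$, or any order | $n^{-1/16}$ |

The closest earlier results concern the marginal distributions. Shklyar (2015) proved that four distinct values of a scalar regressor identify the logistic-normal model for independent responses, and we use one of his inequalities. Dunsmuir and He (2016b) give conditions for identifiability, and explain the zero estimates by a nearly singular marginal information matrix. Neither paper bounds the information in the joint law of the series.

Related limits are known in other models. Abraham, Gassiat and Naulet (2021) find minimax rates for two-state hidden Markov models close to independence. Weng and Feng (2017) show that a common correlation cannot be estimated from a thresholded exchangeable sequence. For independent observations, Yang and Wu (2026) obtain minimax risks for logistic measurement error models near non-identification. Also for independent observations, Balanov, Bendory and Edidin (2026) relate sample complexity to the first identifying order of a weak-signal expansion, and point out that terms of different orders may cancel. We follow the same principle of matching moments. The new work lies in finding how much cancellation a stationary correlation function can produce, and in proving that it cannot produce more.

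Section 2 reviews marginal estimation and sets out the conditions. Section 3 gives the bounds and the estimator. Section 4 applies them to the two-step test and to regression coefficients, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Estimation of Parameter Driven Models

It is convenient to work with $Z_t=2Y_t-1$. For a standard normal variable $N$, put
$$
G_\tau(\eta)=E\tanh\{(\eta+\sqrt\tau N)/2\},
$$
so that $EZ_t=G_\tau(\eta_t)$ with $\eta_t=x_t^{\mathrm T}\beta$. The function $G_\tau$ is odd and increasing, and $\partial_\tau G_\tau=G_\tau''/2$.

The marginal likelihood depends on $(\beta,\tau)$ only through the values $G_\tau(\eta_t)$. When $\eta_t$ is constant, any change in $\tau$ can be offset by a change in the intercept. All information about $\tau$ must then come from serial dependence. This situation arises in every design with an intercept, at the parameter values where the other coefficients vanish.

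Fix $0<\tau_1<\tau_2$, $B>0$, $K\ge1$ and an integer $L\ge1$. Let $\rho_0>0$ be a sufficiently small constant, depending only on $\tau_1$, $\tau_2$ and $B$.

**Condition 1.** The regressor is $x_t\equiv1$, with $b\le|\beta|\le B$ and $\tau_1\le\tau\le\tau_2$.

**Condition 2.** For some $q\in\{1,2,\dots,\infty\}$, $R(h)=0$ for $h>q$. In addition,
$$
\max_{1\le h\le L}|R(h)|\ge\rho,\qquad \sup_{h\ge1}|R(h)|\le\rho_0,\qquad \sum_{h\ge1}|R(h)|\le K .
$$

Finite $q$ corresponds to a moving average of order at most $q$, while $q=\infty$ imposes no parametric form. Write $\Theta(q,b,\rho)$ for the set of $(\beta,\tau,R)$ satisfying both conditions, and put
$$
\kappa=\min(q+3,\,8).
$$

## 3 Minimax Bounds

### 3.1 Moments of Parameter Driven Models

For a finite set $S$ of times, let $M_S=E\prod_{t\in S}(Z_t-EZ_t)$. The classical diagram formula for Gaussian vectors (see Taqqu, 1977) gives
$$
M_S=\sum_\Gamma\ \prod_{t\in S}G_\tau^{(d_t)}(\eta_t)\prod_{s<t}\frac{\{\tau R(t-s)\}^{m_{st}}}{m_{st}!}. \tag{2}
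$$
The sum is over multigraphs $\Gamma$ on $S$ with no loops or isolated vertices, $m_{st}$ is the multiplicity of the edge $st$, and $d_t$ is the degree of $t$. Lemma 6 gives convergence for small correlations.

Let $\Lambda_S$ be the sum over connected graphs only. Then $M_S$ is the sum of $\prod_I\Lambda_I$ over partitions of $S$ into blocks $I$ of size at least two.

Now let $\eta_t\equiv\beta$, and write
$$
\mu=G_\tau(\beta),\qquad \gamma_h=\mathrm{Cov}(Z_t,Z_{t+h}),\qquad c_k=\frac{G_\tau^{(k)}(\beta)}{G_\tau'(\beta)^k},\qquad r_h=\tau R(h)G_\tau'(\beta)^2 .
$$
A graph then has weight $\prod c_{d_t}\prod r_{t-s}^{m_{st}}/m_{st}!$. In particular,
$$
\gamma_h=r_h+\sum_{k\ge2}c_k^2r_h^k/k! . \tag{3}
$$
This can be inverted near zero, so $|\gamma_h|\asymp|R(h)|$. We may therefore use $(\tau,\mu,\gamma)$ as the parameter and write $M_S(\tau,\mu,\gamma)$. The mean and autocovariances are thereby treated as nuisance parameters, and $\tau$ is seen only in higher moments.

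Three coefficients matter. Put $v=c_2$, and at $\mu=0$ put $w=c_3$ and $z=c_5$. Third moments begin with $v$ times a quadratic in $\gamma$. At $\mu=0$ all odd moments vanish, and one must go to fourth moments.

For $\mu=0$ and $S=\{0,i,i+j,i+j+k\}$, the terms of $\Lambda_S$ with the least total lag are
$$
w(\gamma_i\gamma_j\gamma_{j+k}+\gamma_{i+j}\gamma_j\gamma_k)+\tfrac12w^2\gamma_i\gamma_j^2\gamma_k .
$$
If $\gamma_h=A\psi^h$ and $u=Aw$, this equals $A^2\psi^{i+2j+k}(2u+u^2/2)$. It takes the same value at $u$ and at $-4-u$. Hence, for two variances with coefficients $w$ and $w'$, the choice
$$
A=-4/(w+w') \tag{4}
$$
makes the leading terms agree for all $i,j,k$ at once. A moving average can follow this geometric pattern only up to lag $q$, which accounts for the exponent $q+3$.

### 3.2 Lower Bounds for the Latent Variance

**Theorem 3.** There is $\rho_1>0$ such that, for all $n\ge1$, $q\in\{1,2,\dots,\infty\}$, $0\le b\le B/2$ and $0<\rho\le\rho_1$,
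$$
\inf_{\hat\tau}\sup_{\Theta(q,b,\rho)}E|\hat\tau-\tau|\ \asymp\ \min\Big\{1,\frac1{\sqrt n\,(b\rho^2+\rho^\kappa)}\Big\},
$$
$$
\inf_{\hat\beta}\sup_{\Theta(q,b,\rho)}E|\hat\beta-\beta|\ \asymp\ \min\Big\{1,\frac1{\sqrt n\,\rho^2}\Big\}.
$$
The infima are over all estimators. The implied constants and $\rho_1$ depend only on $\tau_1,\tau_2,B,K,L$ and $\rho_0$.

The exponent 8 is already attained by MA(5) processes. It therefore also holds for ARMA($p,q$) processes with $q\ge5$ that satisfy the three bounds in Condition 2.

The two variances in the construction need not be close, and regressors can be included. Let $P_{\beta,\tau,R}$ be the law of $(Y_1,\dots,Y_n)$ under (1).

**Theorem 4.** Fix distinct $\tau,\tau'>0$ and $q\in\{1,\dots,5\}$, and put $\omega=G_\tau'(0)/G_{\tau'}'(0)$. There is a constant $C$ with the following property. For every sufficiently small $\rho$ there are MA($q$) autocorrelation functions $R,R'$, with $R(1),R'(1)\in[\rho,C\rho]$, such that
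$$
\|P_{\beta,\tau,R}-P_{\omega\beta,\tau',R'}\|_{\mathrm{TV}}\le C\sqrt n\,(b^3+b\rho^2+\rho^{q+3})
$$
for all $n$, all regressors and all $\beta$ with $\max_t|x_t^{\mathrm T}\beta|\le b\le1$.

The proofs have two main steps. First, the geometric pattern with amplitude (4) is corrected slightly at lags 2 and 3, so that at $\mu=0$ all moments agree up to $O(\rho^\kappa)$. Second, agreement of moments is turned into a Kullback–Leibler bound for the whole series.

### 3.3 An Estimator Attaining the Bounds

Let $\mathcal S$ consist of the sets $S\subset\{0,\dots,\lfloor n/2\rfloor\}$ with $0\in S$ and $2\le|S|\le4$. For $S\in\mathcal S$ put $d(S)=\max S$ and
$$
\hat M_S=\frac1{n-d(S)}\sum_{t=1}^{n-d(S)}\prod_{s\in S}(Z_{t+s}-\bar Z).
$$
Let $\bar\mu<1$ be the largest value of $G_\tau(B)$ on $[\tau_1,\tau_2]$, and let $\gamma_*$ be the small constant in Lemma 11. Truncate $\bar Z$ to $[-\bar\mu,\bar\mu]$ to get $\hat\mu$, and truncate $\hat M_{\{0,h\}}$ to $[-\gamma_*,\gamma_*]$ to get $\hat\gamma_h$. Define
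$$
\hat\tau\in\arg\min_{\tau'\in[\tau_1,\tau_2]}\ \max_{S\in\mathcal S,\,|S|\ge3}\frac{|\hat M_S-M_S(\tau',\hat\mu,\hat\gamma)|}{d(S)^2},\qquad \hat\beta=G_{\hat\tau}^{-1}(\hat\mu). \tag{5}
$$
If $n<4$, any value in $[\tau_1,\tau_2]$ may be used for $\hat\tau$. The definition does not involve $q$, $b$ or $\rho$.

**Theorem 5.** Under Conditions 1 and 2 the estimators (5) satisfy
$$
E|\hat\tau-\tau|\le\frac{C}{\sqrt n\,(|\beta|\rho^2+\rho^\kappa)},\qquad E|\hat\beta-\beta|\le\frac{C}{\sqrt n\,\rho^2}.
$$

Both estimators are bounded, so this gives the upper bounds in Theorem 3.

The proof shows that close agreement of fourth moments forces the autocovariances into the geometric pattern of Section 3.1. The sets $\{0,1,3,4\}$ and $\{0,2,3,5\}$ then give an obstruction. Their leading terms are the same polynomial in $\gamma$, and their terms of order $\rho^8$ cannot both be matched. This last fact depends on a monotonicity property of the logistic-normal distribution, proved in Lemma 7.

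## 4 Applications

***Example 1: The two-step score test***

The second test of Dunsmuir and He (2016a) uses the residuals $U_t=Y_t-E(\pi_t\mid Y_t)$, where $\pi_t$ is the probability in (1) and the expectation is under the marginal fit. With an intercept only, the marginal likelihood is maximised along the whole curve $G_\tau(\beta)=\bar Z$. At any point of this curve with $\tau>0$, the binary variable $U_t$ has fitted mean zero. It is therefore a nonzero multiple of $Z_t-\bar Z$.

The multiple cancels from their statistic, which becomes the portmanteau statistic
$$
\sum_{h=1}^L(n-h)\,\hat M_{\{0,h\}}^2\big/(1-\bar Z^2)^2 .
$$
By (11) below, this tends to infinity in probability under Conditions 1 and 2 whenever $\sqrt n\rho\to\infty$.

Now take $n^{-1/2}\ll\rho\ll n^{-1/16}$ and $\beta=0$. Theorem 4 gives MA(5) models with, say, $\tau=100$ and $\tau'=0.01$. Serial dependence is detected in both with probability tending to one, yet their total variation distance tends to zero. Any estimator that is consistent in the second model, including one based on the full likelihood, concentrates near $0.01$ in the first. In this range the test for dependence succeeds although the estimation step placed before it cannot.

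***Example 2: Regression coefficients***

Since $G_\tau'(0)$ decreases strictly to zero as $\tau\to\infty$, the factor $\omega$ in Theorem 4 can be arbitrarily large. Consider the linear trend $W_t=b\,t/n+\alpha_t$. The distance in Theorem 4 is

- $O(n^{-1/10})$ for $b=\rho=n^{-1/5}$ and $q=1$;
- $O(n^{-1/30})$ for $b=n^{-2/5}$, $\rho=n^{-1/15}$ and $q=5$.

In both cases the trend is detectable, because $n^{-1}\sum_t(t/n-1/2)Z_t$ has mean of order $b\gg n^{-1/2}$ and standard deviation $O(n^{-1/2})$. Nevertheless, for any fixed factor, there are two such models in which no estimator can be within that factor of the slope with probability tending to one in both.

## 5 Conclusions

For binary series with an intercept only and weak latent correlation, we have found the minimax rates for the latent variance and the intercept. Estimating the variance requires much stronger dependence than detecting serial dependence does. The worst case has an intercept near zero and nearly geometric autocorrelations. It becomes harder with each moving average order up to five, and no harder after that. In this setting, a test for serial dependence should not be made conditional on a successful estimate of the variance.

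The results have three limitations. For nonconstant regressors we have proved only the lower bound of Theorem 4. Strong correlation and the boundary $\tau=0$ are not covered. Finally, restricted families that do not contain our moving averages, such as a pure AR(1) model, may allow faster rates.

## 6 Appendix

Throughout, $(\tau,\mu)$ lies in $\mathcal K=[\tau_1,\tau_2]\times[-\bar\mu,\bar\mu]$. The positive constants $c,C$ are uniform on $\mathcal K$, and $O(\psi^l)$ means $O(|\psi|^l)$. When two variances are compared, a prime on $w,z,u,y$ or $\Omega$ denotes evaluation at $\tau'$.

### *Bounds for the diagram series*

**Lemma 6.** Fix $J$. Regard the covariances of the pairs in $S$ as separate complex variables. Keep at most $J$ of them at each point of $S$, and set the others to zero. Suppose they are bounded by $\delta\le1/C$, where $C$ depends on $J$ but not on $S$. Then $M_S$ is holomorphic in these variables and in $(\tau,\mu)$ on a fixed complex neighbourhood of $\mathcal K$, and
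$$
|M_S|\le(C\delta)^{\lceil|S|/2\rceil}.
$$
The same bound holds for $\Lambda_S$, and on $\mathcal K$ for the first and second derivatives of both in $(\tau,\mu)$. It also holds for the series (2) when the correlations are restricted in the same way and the $\eta_t$ lie in a fixed bounded complex set.

*Proof.* The logistic characteristic function gives
$$
G_\tau^{(k)}(\eta)=\frac1\pi\int(\mathrm i\xi)^{k-1}e^{\mathrm i\xi\eta-\tau\xi^2/2}\frac{\pi\xi}{\sinh\pi\xi}\,d\xi,\qquad k\ge1 .
$$
This is holomorphic, and bounded by $C^k\sqrt{k!}$, for bounded $\eta$ and $\operatorname{Re}\tau\ge\tau_1/2$. By the inverse function theorem, $\beta$ and the $c_k$ are holomorphic in $(\tau,\mu)$ near $\mathcal K$, with $|c_k|\le C^k\sqrt{k!}$. Likewise (3) has a holomorphic inverse, with $|r_h|\le2|\gamma_h|$ for small $\gamma_h$.

The multinomial theorem gives $d_t!\le J^{d_t}\prod_sm_{st}!$. Hence a graph with $e$ edges has weight at most $(C\delta)^e$. Necessarily $e\ge|S|/2$, and there are at most $2^{J|S|/2+e}\le2^{(J+1)e}$ graphs with $e$ edges. Summing over $e$ proves the bounds, and Cauchy's estimates give those for the derivatives. ∎

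The series (2) is the Taylor series of $M_S$ in the off-diagonal latent covariances. The expectation is real analytic while the covariance matrix is positive definite, so it equals the series in the range of Lemma 6.

### *Monotonicity in the variance*

**Lemma 7.** Put $\Omega=(z-w^2)(z-3w^2)$. On $\mathcal K$,
$$
w\le-c,\qquad \partial_\tau w\ge c,\qquad \partial_\tau\Omega\le-c,\qquad \mu^{-1}\partial_\tau v\ge c\quad(\mu\ne0),
$$
where the last derivative is taken at fixed $\mu$.

*Proof.* Since $\pi\xi/\sinh\pi\xi=\prod_{j\ge1}(1+\xi^2/j^2)^{-1}$, the logistic law is a normal scale mixture (Andrews and Mallows, 1974). Its mixing variance is $V=\sum_j2E_j/j^2$, where the $E_j$ are independent standard exponential variables. As a limit of convolutions of log-concave laws, $V$ has a log-concave density $f_V$.

The function $G_\tau'$ is twice the $N(0,V+\tau)$ density, averaged over $V$. With $\nu_j=E(V+\tau)^{-j-1/2}$, we obtain
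$$
w=-\frac\pi2\frac{\nu_1}{\nu_0^3},\qquad z=\frac{3\pi^2}4\frac{\nu_2}{\nu_0^5},\qquad \partial_\tau\nu_j=-(j+\tfrac12)\nu_{j+1}.
$$
Let $T=(V+\tau)^{-1}$, with its law reweighted by $T^{1/2}/\nu_0$, so that $ET^j=\nu_j/\nu_0$. Let $s_1,s_2,s_3$ be its mean, variance and third central moment. Differentiation gives
$$
\partial_\tau w=\frac{3\pi s_2}{4\nu_0^2}>0,\qquad z-3w^2=\frac{3\pi^2s_2}{4\nu_0^4}>0,\qquad \partial_\tau\log(z-3w^2)=-\frac{5s_3+4s_1s_2}{2s_2}.
$$

We claim that $4s_3+3s_1s_2\ge0$. The density of $T$ at $(x+\tau)^{-1}$ is proportional to $(x+\tau)^{3/2}f_V(x)$. This is log-concave in $x$, so $T$ is unimodal. By Khinchine's theorem (Feller, 1971, Section V.9), $T=a+U(Q-a)$ in law. Here $a\ge0$ is a mode, $U$ is uniform on $(0,1)$, and $Q$ is independent of $U$. Since $T$ is nonnegative and bounded, so is $Q$.

Let $p_1,p_2,p_3$ be the mean, variance and third central moment of $Q$, and put $d=p_1-a$. Then
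$$
s_1=p_1-d/2\ge p_1/2,\qquad s_2=p_2/3+d^2/12,\qquad s_3=(p_3+dp_2)/4 .
$$
If $p_1=0$ then $s_3=0$ and the claim holds. Otherwise $(EQ^2)^2\le EQ\,EQ^3$ gives $p_3\ge p_2^2/p_1-p_1p_2$. Therefore
$$
4s_3+3s_1s_2\ \ge\ p_2^2/p_1+dp_2/2+p_1d^2/8\ \ge\ 0,
$$
because this quadratic form in $(p_2,d)$ is positive definite. This proves the claim.

It follows that $5s_3+4s_1s_2>0$. So the positive functions $z-3w^2$ and $w^2$ both have negative derivative. The same is then true of $\Omega=(z-3w^2)\{(z-3w^2)+2w^2\}$.

Finally, at fixed $\mu$ we have $\partial_\tau\beta=-G_\tau''/(2G_\tau')$, and hence $\partial_\tau v=(\log G_\tau')'''(\beta)/\{2G_\tau'(\beta)\}$. Shklyar (2015, Lemma 10 and the proof of Lemma 3) derives this identity and proves that $(\log G_\tau')'''(\beta)$ has the sign of $\beta$. Since $v=w\mu+O(\mu^3)$, the ratio $\mu^{-1}\partial_\tau v$ extends continuously to $\mu=0$, with value $\partial_\tau w>0$. Compactness completes the proof. ∎

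### *Fourth moments at $\mu=0$*

At $\mu=0$ the even coefficients $c_k$ vanish, and (3) gives
$$
r_h=\gamma_h-w^2\gamma_h^3/6+O(\gamma_h^5),
$$
an odd function of $\gamma_h$. So the monomials of $\Lambda_S$, as a series in the pair covariances, still correspond to connected graphs with all degrees odd.

The *type* of such a graph lists the numbers of edges crossing the successive gaps of $S$. By connectedness and parity, its entries are positive and alternately odd and even. The *order* of the graph is its total lag $\sum m_{st}(t-s)$. This equals the sum of the gap lengths, weighted by the type.

For $|S|\le16$, Lemma 6 and Cauchy's estimates show that a monomial of degree $e$ in $\Lambda_S(\tau)-\Lambda_S(\tau')$ has coefficient at most $|\tau-\tau'|C^e$ in absolute value. Degree never exceeds order. So if $|\gamma_h|\le C|\psi|^h$, then for each fixed $l$,
$$
\text{the monomials of order at least } l \text{ contribute } O(|\tau-\tau'|\,\psi^l). \tag{6}
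$$

Fix $\tau\ne\tau'$ and define $A$ by (4). Put $u=Aw$, $y=A^2z$ and $g_h=\gamma_h/A$. By Lemma 7, $A\asymp1$ and $|u-u'|\asymp|\tau-\tau'|$. Also $u+u'=-4$. For $S=\{0,i,i+j,i+j+k\}$ define
$$
D(i,j,k)=\frac{M_S(\tau,0,\gamma)-M_S(\tau',0,\gamma)}{A^2(u-u')} .
$$
Disconnected graphs contribute products $\gamma\gamma$, which cancel in this difference. Thus $D$ is a series in the $g_h$ indexed by connected graphs. Its terms of least degree are the four three-edge stars, each with coefficient one.

**Lemma 8.** Let $i+j+k\le6$. Put $l=i+2j+k$, $\delta_{ij}=g_{i+j}-g_ig_j$ and
$$
D_0(i,j,k)=g_j(g_i\delta_{jk}+g_k\delta_{ij}).
$$

(a) If $g_h=O(\psi^h)$ for $h\le i+j+k$, then $D=D_0+O(\psi^{l+2})$.

(b) If $g_h=\psi^h\{1+O(\epsilon)\}$ for $h\le i+j+k$, where $\psi^2\le\epsilon\le1$, then
$$
D=D_0+\psi^l\{\lambda_1(\psi^{2i}+\psi^{2k})+\lambda_2\psi^{2j}+O(\epsilon\psi^2)\}.
$$
Here $\lambda_1,\lambda_2$ depend only on $(\tau,\tau')$, are uniformly bounded, and satisfy $2\lambda_1-\lambda_2\ge c$.

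*Proof.* Label the points $1,2,3,4$ from left to right. The table lists all connected graphs with odd degrees of three types, with their coefficients in $\Lambda_S/A^2$ as a series in the variables $r_h/A$. Exponents denote multiplicities. The type $(1,2,3)$ is the mirror image of $(3,2,1)$.

| Type | Graph | Coefficient |
|---|---|---|
| $(1,2,1)$ | $12\cdot23\cdot24$ and $13\cdot23\cdot34$ | $u$ each |
| | $12\cdot23^2\cdot34$ | $u^2/2$ |
| $(3,2,1)$ | $12\cdot13\cdot14$ | $u$ |
| | $12^2\cdot14\cdot23$, $\ 12^2\cdot13\cdot24$ and $12\cdot13^2\cdot34$ | $u^2/2$ each |
| | $12^2\cdot13\cdot23\cdot34$ | $u^3/2$ |
| | $12^3\cdot23\cdot24$ | $uy/6$ |
| | $12^3\cdot23^2\cdot34$ | $u^2y/12$ |
| $(1,4,1)$ | $13\cdot23^2\cdot24$ | $u^2/2$ |
| | $12\cdot23^3\cdot24$ and $13\cdot23^3\cdot34$ | $uy/6$ each |
| | $12\cdot23^4\cdot34$ | $y^2/24$ |

To check the list, choose the other end of the single edge at vertex 4. Then solve the two remaining crossing equations, and discard the disconnected solutions.

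The divided differences of $u$ and $u^2/2$ are $1$ and $(u+u')/2=-2$. So type $(1,2,1)$ contributes exactly $D_0$. Every other type has order at least $l+2$, and (6) gives (a).

Now substitute $r_h/A=g_h-u^2g_h^3/6+\cdots$. Applied to the edges $12$, $23$ and $34$ of a graph of type $(1,2,1)$, the cubic term produces the types $(3,2,1)$, $(1,4,1)$ and $(1,2,3)$ respectively. All other substitutions produce higher types. In the variables $g_h$, the coefficients of types $(3,2,1)$ and $(1,4,1)$ therefore sum to
$$
f_1=u+\tfrac32u^2+\tfrac12u^3+\tfrac16uy+\tfrac1{12}u^2y-\tfrac16u^2(u+\tfrac12u^2),
$$
$$
f_2=\tfrac12u^2+\tfrac13uy+\tfrac1{24}y^2-\tfrac16u^2(2u+u^2).
$$
Types not considered so far have order at least $l+4$. Hence (b) holds with
$$
\lambda_m=\frac{f_m(u,y)-f_m(u',y')}{u-u'},\qquad m=1,2,
$$
and these are bounded by Lemma 7. Expansion shows that
$$
24(2f_1-f_2)=3u(u+4)(u+2)^2-(y-u^2)(y-3u^2).
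$$
The first term is unchanged by $u\mapsto-4-u$, and the second equals $A^4\Omega$. Lemma 7 now gives
$$
2\lambda_1-\lambda_2=-\frac{A^3}{24}\,\frac{\Omega-\Omega'}{w-w'}\ge c .\qquad∎
$$

### *The construction*

Let $q\le5$, so that $\kappa=q+3$. For small $\psi>0$ set
$$
\gamma_h=A\psi^h(1+\epsilon_h\psi^2)\quad(h\le q),\qquad \gamma_h=0\quad(h>q), \tag{7}
$$
where $\epsilon_2=-\lambda_1-\lambda_2/2$, $\epsilon_3=-\lambda_1-\lambda_2$, and the other $\epsilon_h$ are zero.

**Lemma 9.** With $\gamma$ as in (7) and $|S|\le16$,
$$
|M_S(\tau,0,\gamma)-M_S(\tau',0,\gamma)|\le C|\tau-\tau'|\,\psi^\kappa .
$$

*Proof.* By the partition formula, it suffices to prove the bound for $\Lambda_S$. The difference is zero if $|S|$ is odd or equal to 2. If $|S|\ge8$, every graph has order at least 10, and (6) applies.

Let $|S|=4$ and $l=i+2j+k$. If $l\ge\kappa$, use (6). If $l\le\kappa-1=q+2$, then $i+j\le q$ and $j+k\le q$. So $\delta_{ij}=O(\psi^{i+j+2})$ and $\delta_{jk}=O(\psi^{j+k+2})$, and Lemma 8(a) gives $D=O(\psi^{l+2})$. This suffices unless $l\le q$.

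If $l\le q$, then $(i,j,k)$ is $(1,1,1)$, $(1,1,2)$ or $(2,1,1)$, and $i+j+k\le q$. Lemma 8(b) with $\epsilon=\psi^2$ gives
$$
D(1,1,1)=(2\epsilon_2+2\lambda_1+\lambda_2)\psi^6+O(\psi^8),
$$
$$
D(1,1,2)=D(2,1,1)=(\epsilon_3+\lambda_1+\lambda_2)\psi^7+O(\psi^9).
$$
Both displayed coefficients vanish.

Let $|S|=6$. Every graph has order at least 7, which suffices if $q\le4$. For $q=5$, order 7 occurs only for six consecutive points and type $(1,2,1,2,1)$. Cut the single edge across the middle gap, and end each half at a new vertex of degree one. This gives a bijection with pairs of connected graphs of type $(1,2,1)$. The coefficients of this type therefore sum to $A^3(2u+u^2/2)^2$, which is the same at $u$ and $u'$. Each monomial in $g$ of this type equals $\psi^7+O(\psi^9)$, so their contribution to the difference is $O(|\tau-\tau'|\psi^9)$. ∎

### *From moments to divergence*

The next proof uses the induction on ratios of partition functions that is standard for polymer models (see Dobrushin, 1996).

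**Lemma 10.** Let $P,P'$ be laws of 5-dependent sequences $Z_1,\dots,Z_n\in\{-1,1\}$ with the same means $\mu_t$, where $|\mu_t|\le\bar\mu<1$. There is $\epsilon_0=\epsilon_0(\bar\mu)>0$ with the following property. If the central moments satisfy
$$
|M_S|,\,|M_S'|\le\epsilon_0^{|S|},\qquad |M_S-M_S'|\le\delta\epsilon_0^{|S|}
$$
for all $S$, then $\mathrm{KL}(P,P')\le n\delta^2$.

*Proof.* Fix signs $e_t$, and put $\xi_t=e_t/(1+e_t\mu_t)$ and $\xi_S=\prod_{t\in S}\xi_t$. The indicator of $Z_t=e_t$ is $\tfrac12(1+e_t\mu_t)\{1+\xi_t(Z_t-\mu_t)\}$. Hence
$$
P(Z_s=e_s,\ s\le t)=\Xi_t\prod_{s\le t}\frac{1+e_s\mu_s}2,\qquad \Xi_t=\sum_{S\subset\{1,\dots,t\}}\xi_SM_S .
$$
Put $\Xi_s=1$ for $s\le0$, and $\theta_t=\Xi_t/\Xi_{t-1}$.

From each $S$ containing $t$, split off the longest final segment $I$ whose gaps are all at most 5. By 5-dependence $M_S=M_IM_{S\setminus I}$. Therefore
$$
\theta_t=1+\sum_I\xi_IM_I\prod_{s=\min I-5}^{t-1}\theta_s^{-1}.
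$$
There are at most $5^{k-1}$ sets $I$ of size $k$, and for each the product has at most $5k$ factors.

Put $a=160\epsilon_0/(1-\bar\mu)$, and choose $\epsilon_0$ so that $\sum_{k\ge1}ka^k\le1/20$. By induction, $|\theta_t-1|\le\sum_ka^k\le1/2$, which also justifies the divisions. The same bound holds for $\theta_t'$.

The products under the two laws differ by at most $5k\,2^{5k+1}\max_{s<t}|\theta_s-\theta_s'|$. Thus
$$
|\theta_t-\theta_t'|\le\delta/20+\tfrac12\max_{s<t}|\theta_s-\theta_s'| ,
$$
and so $|\theta_t-\theta_t'|\le\delta/10$ for all $t$.

The conditional probability of $e_t$ given the past is $\theta_t(1+e_t\mu_t)/2$. The chi-squared divergence between the two conditional laws is therefore at most $2(\delta/10)^2$. The chain rule completes the proof. ∎

### *Proof of the lower bounds in Theorem 3*

We may assume $q\le5$, since the classes increase with $q$ and $\kappa=8$ for all $q\ge5$. Take $\tau=\tau_1$, $\tau'=\tau_1+\Delta$, $\beta=b$ and $\mu=G_\tau(b)$, and put $\beta'=G_{\tau'}^{-1}(\mu)$.

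The scale mixture representation gives $G_\tau''(\eta)<0$ for $\eta>0$. Since $\partial_\tau\beta=-G_\tau''/(2G_\tau')$, we have $b\le\beta'\le B$ once $\Delta$ is below a small constant.

Take $\gamma$ from (7) with $\psi=C_1\rho$. Let $R,R'$ be the latent autocorrelations corresponding to $(\tau,\mu,\gamma)$ and $(\tau',\mu,\gamma)$. Choose $C_1$ so that $R(1),R'(1)\ge\rho$, and then take $\rho_1$ small. Both functions vanish beyond lag $q$, and their absolute sums over positive lags are below $\min(\rho_0,1/2)$. They therefore have positive spectral densities and define MA($q$) processes. Both parameters belong to $\Theta(q,b,\rho)$.

The moments with $|S|\le2$ agree. For $3\le|S|\le16$, Lemma 6 gives $|\partial_\tau\partial_\mu M_S|\le C\rho^2$. Together with Lemma 9 and $|\mu|\le b$, this yields
$$
|M_S-M_S'|\le C\Delta(b\rho^2+\rho^\kappa). \tag{8}
$$
For $|S|>16$, Lemma 6 with $J=10$ gives
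$$
|M_S-M_S'|\le\Delta(C\rho)^{|S|/2}\le\Delta(C\rho)^8\epsilon_0^{|S|-16}. \tag{9}
$$
It also gives $|M_S|,|M_S'|\le\epsilon_0^{|S|}$ for all $S$. Since $\kappa\le8$, Lemma 10 shows that
$$
\mathrm{KL}(P,P')\le Cn\Delta^2(b\rho^2+\rho^\kappa)^2 .
$$

Take $\Delta=c\min[1,\{\sqrt n(b\rho^2+\rho^\kappa)\}^{-1}]$ with $c$ small. By Pinsker's inequality the total variation distance is at most $1/2$. Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2) then shows that any estimator of $\tau$ has risk at least $\Delta/4$ at one of the two parameters.

For the intercept, use this construction with $b$ replaced by $B/2$. The two parameters still belong to the original class. Now $\beta'-\beta\asymp\Delta\asymp\min\{1,n^{-1/2}\rho^{-2}\}$, and the same bound applies. ∎

### *Proof of Theorem 4*

Apply the lemmas on an interval containing $\tau$ and $\tau'$. Let $R,R'$ correspond to (7) at $\mu=0$, with $\psi=C_1\rho$ as above. Put $\eta_t'=G_{\tau'}^{-1}\{G_\tau(\eta_t)\}$. This map is odd and analytic, so $\eta_t'=\omega\eta_t+O(b^3)$.

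Let $P''$ be the law with predictors $\eta_t'$ and latent parameters $(\tau',R')$. It has the same means as $P=P_{\beta,\tau,R}$.

Suppose $b>0$, and write $M_S(\eta)$ for (2). By Lemma 6, the function $\zeta\mapsto M_S(\zeta\eta)$ is holomorphic on $|\zeta|\le2/b$ and bounded there by $(C\rho)^{\lceil|S|/2\rceil}$. It is even when $|S|=2$. Schwarz's lemma gives
$$
|M_S(\eta)-M_S(0)|\le Cb^2\rho\quad(|S|=2),\qquad |M_S(\eta)-M_S(0)|\le b(C\rho)^{\lceil|S|/2\rceil}\quad(|S|\ge3).
$$
These bounds are trivial if $b=0$, and they also hold under $P''$.

At zero predictors the two sets of moments satisfy (8) with $b=0$, and (9). Hence Lemma 10 applies to $P$ and $P''$, with
$$
\delta=C(b^2\rho+b\rho^2+\rho^{q+3}).
$$

The laws $P''$ and $P_{\omega\beta,\tau',R'}$ have the same latent process. Conditioning on it bounds their divergence by $\sum_t(\eta_t'-\omega\eta_t)^2/8\le Cnb^6$. The theorem follows from Pinsker's inequality, the triangle inequality and $2b^2\rho\le b^3+b\rho^2$. ∎

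### *Separation by third and fourth moments*

**Lemma 11.** There are $c,\gamma_*>0$ with the following property. Suppose that $0<|\gamma_1|\le\gamma_*$, that $|\gamma_h|\le h|\gamma_1|$ for $h\le44$, and that $\gamma_h=0$ for $h>q$. Then
$$
\max_S|M_S(\tau,\mu,\gamma)-M_S(\tau',\mu,\gamma)|\ge c|\tau-\tau'|\,(|\mu|\gamma_1^2+|\gamma_1|^\kappa),
$$
where $S$ ranges over the subsets of $\{0,\dots,44\}$ of size 3 or 4 that contain 0.

*Proof.* Assume $\tau\ne\tau'$. By stationarity we may use any set of diameter at most 44.

*Step 1: third moments.* For $S=\{0,i,i+j\}$, the moment $M_S$ is odd in $\mu$, and its two-edge graphs are three paths. Hence
$$
\partial_\tau M_S=(\partial_\tau v)(\gamma_i\gamma_j+\gamma_i\gamma_{i+j}+\gamma_j\gamma_{i+j})+O(|\mu||\gamma_1|^3).
$$
Put $p_h=\gamma_h/\gamma_1$. For $(i,j)=(1,1),(1,2),(2,2),(1,3)$, the quadratic divided by $\gamma_1^2$ is
$$
1+2p_2,\qquad p_2+p_3+p_2p_3,\qquad p_2^2+2p_2p_4,\qquad p_3+p_4+p_3p_4 .
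$$
The first three vanish together only at $(p_2,p_3,p_4)=(-\tfrac12,1,\tfrac14)$, where the fourth does not. The $p_h$ are bounded, so one of the four is at least $c$ in absolute value. By Lemma 7 and integration in $\tau$,
$$
\max_{|S|=3}|M_S(\tau,\mu,\gamma)-M_S(\tau',\mu,\gamma)|\ge c|\tau-\tau'||\mu|\gamma_1^2 . \tag{10}
$$

In Steps 2 to 4 we show that $\max|D(i,j,k)|\ge c|\psi|^\kappa$, where $\psi=g_1$ and $i+j+k\le44$. Suppose not. Then there is a sequence of admissible $(\tau,\tau',\gamma)$, along which $\kappa$ is constant and $\psi\to0$, such that all these $D$ are $o(\psi^\kappa)$.

*Step 2: one lag dominates.* Pass to a subsequence on which $g_h/\psi\to p_h$ for $h\le44$, and put $p_{-h}=p_h$. Since $\kappa>3$, the sum of the four stars, evaluated at $p$, vanishes on every four-point set of diameter at most 44.

Suppose that three of $p_1,\dots,p_{22}$ are nonzero. Then there are six points $s\in[-22,22]\setminus\{0\}$ with $p_s\ne0$. For two of these put $\chi_{st}=p_{s-t}/(p_sp_t)$, and colour the pair according to whether $\chi_{st}\ge0$. Every two-colouring of the pairs of six points contains a monochromatic triangle $\{s,t,t'\}$. The star sum on $\{0,s,t,t'\}$ is
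$$
p_sp_tp_{t'}\,\big(1+p_s^2\chi_{st}\chi_{st'}+p_t^2\chi_{st}\chi_{tt'}+p_{t'}^2\chi_{st'}\chi_{tt'}\big).
$$
The bracket is at least one, which is a contradiction. So at most two of $p_1,\dots,p_{22}$ are nonzero, and one of them is $p_1=1$.

If $p_h\ne0$ for some $2\le h\le11$, it follows that $p_{h+1}=p_{2h}=0$. The star sum on $\{-h,0,1,h\}$ is then $p_h^2\ne0$, again a contradiction. Hence $g_h=o(\psi)$ for $2\le h\le11$.

*Step 3: geometric decay.* We have $D(1,1,1)=2g_1g_2(g_1+g_3)+O(\psi^4)$, so $g_2=O(\psi^2)$. For $3\le h\le10$, the stars on $\{0,1,2,h+1\}$ sum to
$$
g_1^2g_h+g_1g_2(g_{h-1}+g_{h+1})+g_{h-1}g_hg_{h+1}.
$$
Every other monomial has degree at least four and contains one of $g_{h-1},g_h,g_{h+1}$. Thus
$$
D(1,1,h-1)=\psi^2g_h\{1+o(1)\}+O(\psi^3)(|g_{h-1}|+|g_{h+1}|),
$$
and consequently
$$
|g_h|\le o(|\psi|^{\kappa-2})+C|\psi|(|g_{h-1}|+|g_{h+1}|).
$$
Induction on $m=1,\dots,\kappa-2$ now gives $g_h=O(\psi^m)$ for $m\le h\le12-m$. In particular $g_h=O(\psi^h)$ for $h\le\kappa-2$. Either $\kappa=8$, or $g_h=0$ for $h>\kappa-3$. In both cases $g_h=O(\psi^h)$ for all $h\le6$.

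*Step 4: the obstruction.* For $k\le\min(4,\kappa-3)$, Lemma 8(a) gives
$$
\psi(\psi\delta_{1k}+g_k\delta_{11})=o(\psi^{k+3}).
$$
The case $k=1$ shows that $\delta_{11}=o(\psi^2)$. The remaining cases then give $\delta_{1k}=o(\psi^{k+1})$. Since $\delta_{1k}=g_{k+1}-\psi g_k$, we obtain
$$
g_h=\psi^h\{1+o(1)\}\qquad\text{for }h\le\min(5,\kappa-2).
$$
If $q\le4$, this contradicts $g_{q+1}=0$.

If $q\ge5$, apply Lemma 8(b) with $\epsilon\to0$. Since $D_0(1,2,1)=D_0(2,1,2)=2g_1g_2\delta_{12}$,
$$
D(1,2,1)-D(2,1,2)=(2\lambda_1-\lambda_2)\psi^8+o(\psi^8).
$$
The left side is $o(\psi^8)$, which contradicts $2\lambda_1-\lambda_2\ge c$.

*Step 5: general $\mu$.* Steps 2 to 4 and the bound $|\partial_\tau\partial_\mu M_S|\le C\gamma_1^2$ show that the maximum over four-point sets is at least
$$
|\tau-\tau'|\,(c|\gamma_1|^\kappa-C|\mu|\gamma_1^2).
$$
A suitable weighted average of this bound and (10) proves the lemma. ∎

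### *Proof of Theorem 5*

Take $\gamma_*$ small enough that Lemma 6, with $J=3$, holds for covariances up to $88\gamma_*$. Choose $\rho_0$ so that Conditions 1 and 2 imply $|\gamma_h|\le\gamma_*$.

Consider the products $\prod_{s\in S}(Z_{t+s}-\mu)$ at two times $t,t'$. If $S+t$ and $S+t'$ are disjoint, their covariance equals that of their conditional means given $\alpha$. These means have bounded partial derivatives. The Gaussian covariance identity therefore bounds the covariance by
$$
C\sum_{s,s'\in S}|R(t+s-t'-s')| .
$$
The two sets overlap for at most 16 values of $t-t'$. The same argument applies to $\bar Z$. Replacing $\mu$ by $\bar Z$ changes an average of such products by at most $C|\bar Z-\mu|$. Thus, uniformly in $S\in\mathcal S$,
$$
E(\bar Z-\mu)^2\le C/n,\qquad E(\hat M_S-M_S)^2\le C/n . \tag{11}
$$

Put
$$
\mathcal E=|\bar Z-\mu|+\max_{S\in\mathcal S}|\hat M_S-M_S|/d(S)^2 .
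$$
There are $O(d^2)$ sets with $d(S)=d$, so $E\mathcal E^2\le Cn^{-1}\sum_dd^{-2}\le C/n$.

By Lemma 6, $M_S$ is uniformly Lipschitz in $\mu$ and in the at most six covariances that it involves. These have lags at most $d(S)$, and truncation does not increase their errors. Comparing the criterion (5) at $\hat\tau$ and at $\tau$ gives
$$
|M_S(\hat\tau,\mu,\gamma)-M_S(\tau,\mu,\gamma)|\le Cd(S)^2\mathcal E\qquad(S\in\mathcal S,\ |S|\ge3). \tag{12}
$$

Let $h_*$ maximise $|\gamma_h|/h$. Condition 2 gives $|\gamma_{h_*}|\ge c\rho h_*$, so $h_*\le C/\rho$. If $44h_*>n/2$, then $n\le C/\rho$. In that case the bound for $\hat\tau$ holds because $\hat\tau$ is bounded.

Otherwise apply Lemma 11 to the sequence $j\mapsto\gamma_{jh_*}$. It satisfies $|\gamma_{jh_*}|\le j|\gamma_{h_*}|$ and vanishes for $j>q$. The corresponding sets $h_*S$ belong to $\mathcal S$, so (12) gives
$$
|\hat\tau-\tau|\,(|\mu|\gamma_{h_*}^2+|\gamma_{h_*}|^\kappa)\le Ch_*^2\mathcal E .
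$$
Since $\kappa\ge2$ and $|\mu|\asymp|\beta|$, it follows that
$$
|\hat\tau-\tau|\,(|\beta|\rho^2+\rho^\kappa)\le C\mathcal E .
$$
Taking expectations proves the first bound.

Finally, $\partial_\tau G_\tau^{-1}(\mu)$ is smooth and odd in $\mu$. Hence
$$
|\hat\beta-\beta|\le C(|\hat\mu-\mu|+|\mu||\hat\tau-\tau|),
$$
and the second bound follows from the first and (11). ∎
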